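\documentclass{amsart}
\usepackage{amsmath,amssymb,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\HH}{\mathbb H}
\newcommand{\CP}{\mathbb{CP}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cX}{\mathcal X}
\newcommand{\MA}{\mathbf M_{\mathcal A}}
\newcommand{\A}{\bm A}
\newcommand{\x}{\bm x}
\newcommand{\y}{\bm y}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\begin{document}

\title[List Recovery From Sparse Quadratic Systems]{List Recovery From Sparse Quadratic Systems: Lower Bounds for Arbitrary Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 94A12, 15A29; Secondary 55M20, 19L47}
\keywords{Quadratic system, sparse signals, the number of measurements, list recovery, multiple points, equivariant $K$-theory.}

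\begin{abstract}
Wen, Hu and Huang proved that $2s$ generic quadratic measurements in the real case, and $4s-2$ in the complex case, determine every $s$-sparse signal of length $n$. We study how far these numbers can be lowered if the matrices may be chosen freely and a list of $L$ candidates is accepted. Let $s\ge2$, and put $d=s$ (real case) or $d=2s-1$ (complex case). We show that $d+\lceil d/L\rceil$ generic matrices suffice, and we prove two lower bounds for all matrices. In the real case this number is exactly optimal if $L+1$ is a prime power and $n\ge(L+1)(s+1)-1$. In particular, $2s$ cannot be lowered for $n\ge2s+1$. In the complex case, if $p=L+1$ is prime, at least $2s-1+2v_p((s-1)!)$ Hermitian matrices are needed for every $n\ge s$, where $v_p$ is the $p$-adic valuation. This is within $2\lceil\log_ps\rceil+1$ of the generic number. It follows from an analogue for multiple points of the Atiyah--Hirzebruch non-embedding theorem: for every prime $p$, every continuous map $\CP^\nu\to\R^N$ with $N<2\nu+2v_p(\nu!)$ takes some value at $p$ distinct points.
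\end{abstract}

\maketitle

\section{Introduction}

\subsection{Problem setup}
Let $\HH$ be $\R$ or $\C$, and let $2\le s\le n$. A signal $\x\in\HH^n$ with at most $s$ nonzero entries is observed through
\begin{equation}\label{eq:prob}
y_i=\x^*\A_i\x,\qquad i=1,\dots,m,
\end{equation}
where the $\A_i$ are real symmetric or complex Hermitian. Symmetry is no restriction in the real case, since only the symmetric part of $\A_i$ enters \eqref{eq:prob}. Signals that differ by a unimodular factor are identified. On a given support, a signal then has
\[
d=s\quad(\HH=\R),\qquad d=2s-1\quad(\HH=\C)
\]
real degrees of freedom.

Wen, Hu and Huang \cite[Theorems 2.1 and 2.2]{WHH} showed that $m\ge2d$ generic matrices leave at most one $s$-sparse solution of \eqref{eq:prob}. There are two ways in which one might save measurements. The matrices could be designed, and for non-sparse complex signals a design can indeed beat the generic count \cite{Vin}. Alternatively, one could accept a short list of candidates that is guaranteed to contain the signal.

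This leads to two questions. 1) How many $s$-sparse solutions can a generic system have when $d<m<2d$? 2) Can any choice of matrices guarantee fewer?

\subsection{Related work and contributions}
For matrices of rank one, \eqref{eq:prob} is sparse phase retrieval. There $2s$ measurements are necessary and sufficient in the real case when $s<n$, and $4s-2$ suffice in the complex case \cite{AT,WX14}. The necessity argument factors each equation, so it does not apply to matrices of higher rank. For arbitrary matrices, the lower bounds known to us come from fixing the support. They are $2s-O(\log s)$ in the real case and $4s-O(\log s)$ in the complex case \cite{HMW,WX19}. The complex bound goes back to the non-embedding theorem of Atiyah and Hirzebruch \cite{AH}. Recent work on non-sparse rank-one measurements has settled uniqueness in $\C^4$ \cite{HK} and the minimal number for almost-everywhere recovery \cite{Xu}. These results concern uniqueness, and give no bound for longer lists.

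In geometric terms, a long list is a point of high multiplicity. Mather \cite{Mat} bounded the multiplicities of generic projections of a manifold. For arbitrary continuous maps of skeleta of a simplex, multiple points are supplied by the generalized van Kampen--Flores theorem of Sarkaria \cite{Sar} and Volovikov \cite{Vol}; see also \cite{BFZ}. For manifolds, the closest work is that of Karasev \cite{Kar} and of Blagojevi\'c and Karasev \cite{BK}, who use characteristic classes modulo $p$. For $\CP^\nu$ these classes give strong bounds in special dimensions. In other dimensions they do not: the Chern classes of positive degree all vanish modulo $p$ when $\nu+1$ is a power of $p$.

We obtain the following results.
\begin{itemize}
\item[(i)] For $m>d$, a generic system has at most $\lfloor(m-1)/(m-d)\rfloor$ sparse solutions, and this number is attained when $n$ is large enough. So $d+\lceil d/L\rceil$ measurements give lists of size $L$, and $L=1$ is the result of \cite{WHH}. For real signals the upper bound already holds at rank two, although it fails at rank one.
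\item[(ii)] In the real case no design saves a single measurement, provided that $L+1$ is a prime power and $n\ge(L+1)(s+1)-1$.
\item[(iii)] In the complex case no design saves more than $2\lceil\log_ps\rceil+1$ measurements, provided that $p=L+1$ is prime. This holds for all $n\ge s$, so it also covers non-sparse phase retrieval. It rests on a theorem about $p$-fold points of continuous maps of $\CP^\nu$, which is sharp up to an additive logarithmic term for every $\nu$.
\end{itemize}
The upper bound for unrestricted matrices in (i) adapts Mather's argument, and (ii) applies the constraint method of Blagojevi\'c, Frick and Ziegler \cite{BFZ}. The main new ingredient is the topological theorem in (iii).

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, and $\HH^I$ for the vectors supported in $I\subset[n]$. The set of $s$-sparse vectors is $\Sigma_s(\HH^n)$, and $\norm{\cdot}$ is the Euclidean norm. Dimensions are real unless stated otherwise. For a prime $p$, we denote the $p$-adic valuation by $v_p$ and the sum of the base-$p$ digits of $\nu$ by $S_p(\nu)$. Legendre's formula reads
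\begin{equation}\label{eq:legendre}
v_p(\nu!)=\frac{\nu-S_p(\nu)}{p-1}.
\end{equation}

\subsection{Organization}
Sec.~\ref{sec:2} states the bounds on the sample number. Sec.~\ref{sec:3} states the theorem on multiple points and compares it with earlier work. Sec.~\ref{sec:4} lists what remains open. The theorems are proved in the Appendix.

\section{Sample number for list recovery}\label{sec:2}
For $\cA=\{\A_i\}_{i=1}^m$, let $\MA(\x)=(\x^*\A_i\x)_{i=1}^m$. The class of $\x$ up to phase corresponds to the matrix $\x\x^*$. We define the \emph{list size} of $\cA$ by
\[
\ell_s(\cA)=\sup_{\y\in\R^m}\#\{\x\x^*:\ \x\in\Sigma_s(\HH^n),\ \MA(\x)=\y\}.
\]
Unique recovery means $\ell_s(\cA)=1$. Let $m_\HH(n,s,L)$ be the least $m$ for which some $\cA$ has $\ell_s(\cA)\le L$. For $m>d$ put
\[
L_*=\left\lfloor\frac{m-1}{m-d}\right\rfloor .
\]
For every positive integer $L$ we have
\begin{equation}\label{eq:equiv}
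L_*\le L\iff m\le(L+1)(m-d)\iff m\ge d+\lceil d/L\rceil .
\end{equation}

\subsection{Terminology from real algebraic geometry}\label{sec:term}
A property holds for a \emph{generic} point of a real vector space $U$ if it holds outside a proper algebraic subset. It then holds almost surely under every distribution with a density, including the Gaussian model of \cite{WHH}.

We use the following standard facts \cite{BCR}. Let $\mathcal C$ and $\mathcal Z\subset\mathcal C\times U$ be semialgebraic sets, and let $\pi:\mathcal Z\to U$ be the projection.
\begin{itemize}
\item[(F1)] If $\{u:(c,u)\in\mathcal Z\}$ has codimension greater than $\dim\mathcal C$ for every $c\in\mathcal C$, then a generic $u$ is not in $\pi(\mathcal Z)$.
\item[(F2)] Either a generic $u$ is not in $\pi(\mathcal Z)$, or $\pi$ has a $C^1$ section over a nonempty open subset of $U$.
\item[(F3)] The image of a semialgebraic map with finite fibers has the same dimension as its domain.
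\end{itemize}

\subsection{Main results}
We begin with generic matrices, against which the lower bounds will be measured.

\begin{theorem}\label{thm:generic}
Let $m>d$ and let $\cA$ be generic. Then $\ell_s(\cA)\le L_*$. Moreover, $\ell_s(\cA)\ge r$ for every positive integer $r\le L_*$ with $n\ge r(s-1)+1$. In particular, $\ell_s(\cA)=L_*$ if $n\ge L_*(s-1)+1$.
\end{theorem}

By \eqref{eq:equiv}, this gives $m_\HH(n,s,L)\le d+\lceil d/L\rceil$ for all $n$ and $L$. Taking $r=2$ shows that, for $n\ge2s-1$, uniqueness fails for $2s-1$ generic real matrices and for $4s-3$ generic Hermitian matrices.

The next two theorems make no assumption on the matrices. We first treat the real case.

\begin{theorem}\label{thm:real}
Let $\HH=\R$ and let $r\ge2$ be a prime power. If $r(m-s)\le m-1$ and $n\ge(r-1)(m+1)+1$, then every $\cA$ has $\ell_s(\cA)\ge r$. Consequently, if $L+1$ is a prime power and $n\ge(L+1)(s+1)-1$, then
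\[
m_\R(n,s,L)=s+\lceil s/L\rceil .
\]
\end{theorem}

Thus $m_\R(n,s,1)=2s$ for $n\ge2s+1$, and for such $n$ no design improves on the real count of \cite{WHH}. In the complex case we need no condition on $n$.

\begin{theorem}\label{thm:complex}
Let $p$ be a prime and $n\ge s\ge2$. Then
\begin{equation}\label{eq:complex}
2s-1+2v_p\big((s-1)!\big)\ \le\ m_\C(n,s,p-1)\ \le\ 2s-1+\left\lceil\frac{2s-1}{p-1}\right\rceil .
\end{equation}
The two bounds differ by
\[
\left\lceil\frac{2S_p(s-1)+1}{p-1}\right\rceil\le2\lceil\log_ps\rceil+1 .
\]
\end{theorem}

For instance, lists of size two require $3s-O(\log s)$ complex measurements, and $3s-1$ suffice. If $p\ge5$ and $s-1$ is a power of $p$, the two bounds differ by one. For $s=26$, where the count of \cite{WHH} is $102$, the least number of measurements giving lists of size four is $63$ or $64$. The lower bound is of interest for odd $p$, since for $p=2$ a slightly stronger one is in \cite{WX19}.

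The two theorems also bound the list size of every design at a given $m$.

\begin{corollary}\label{cor:all}
Let $m>d$ and let $\cA$ be arbitrary.
\begin{itemize}
\item[(i)] If $\HH=\R$ and $n\ge(L_*-1)(m+1)+1$, then $\ell_s(\cA)\ge r$ for every prime power $r\le L_*$.
\item[(ii)] If $\HH=\C$, then $\ell_s(\cA)\ge p$ for every prime $p\le(d-1)/(m-d+2)$.
\end{itemize}
Hence $\ell_s(\cA)\ge(1-o(1))L_*$ as $s\to\infty$ with $m-d=o(s)$, provided that $n$ is as in (i) in the real case, and that $m-d\to\infty$ in the complex case.
\end{corollary}

\begin{proof}
Part (i) is contained in Theorem~\ref{thm:real}. In (ii) we have
\[
2v_p((s-1)!)\ge2\lfloor(s-1)/p\rfloor\ge2\lfloor(m-d+2)/2\rfloor>m-d,
\]
so Theorem~\ref{thm:complex} applies. The last claim follows from $L_*=1+\lfloor(d-1)/(m-d)\rfloor$ and the prime number theorem.
\end{proof}

The counts in \cite{WHH} for full-rank matrices coincide with those known for rank one. In the real case the list size separates the two models, and the change takes place at rank two.

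\begin{theorem}\label{thm:rank}
Let $\HH=\R$ and $m>s$. For each $i$, fix a diagonal matrix $D_i$ of order $\rho_i\ge2$ with diagonal entries $\pm1$. If $\A_i=F_i^\top D_iF_i$ for a generic tuple of matrices $F_i\in\R^{\rho_i\times n}$, then $\ell_s(\cA)\le L_*$.
\end{theorem}

\begin{remark}
At rank one, the sign-flipping argument of \cite{BCE} gives long lists. Let $\A_i=\pm a_ia_i^\top$, and restrict to $s$ coordinates, so that $a_i\in\R^s$. We may assume that the $a_i$ span $\R^s$, since otherwise the list size is infinite. Take $g=\lfloor m/(m-s+1)\rfloor$ disjoint sets $J_k\subset[m]$ of size $m-s+1$, and nonzero vectors $u_k$ orthogonal to the $s-1$ vectors $a_i$ with $i\notin J_k$. The sequences $(a_i^\top u_k)_i$ are nonzero and have disjoint supports. So the sums $\sum_k\pm u_k$ give $2^{g-1}$ signals with the same measurements. For $m=s+1$ this is $2^{\lfloor(s-1)/2\rfloor}$, whereas $L_*=s$.
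\end{remark}

Theorems~\ref{thm:generic}, \ref{thm:real}, \ref{thm:complex} and \ref{thm:rank} are proved in Appendices~\ref{app:generic}, \ref{app:real}, \ref{app:complex} and \ref{app:rank}.

\section{Multiple points of complex projective space}\label{sec:3}
Up to scale and phase, the complex signals on one support form the space $\CP^{s-1}$. The lower bound in \eqref{eq:complex} comes from the following property of this space, on which we fix a Riemannian metric.

\begin{theorem}\label{thm:top}
Let $p$ be a prime, let $\nu\ge1$, and let $f:\CP^\nu\to\R^N$ be continuous.
\begin{itemize}
\item[(i)] If $N\le2\nu+2v_p(\nu!)-1$, then $f$ takes the same value at $p$ pairwise distinct points.
\item[(ii)] If $N\le2\nu+2v_p(\nu!)-2$, then there are such $p$-tuples of arbitrarily small diameter.
\end{itemize}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:top}.
\end{proof}

\begin{remark}
For odd $p$, Blagojevi\'c and Karasev \cite[Corollary 1.8]{BK} obtain the conclusion of (ii) for maps $\CP^{p^j-a}\to\C^{p^j-2}$ with $2\le a\le p^{j-1}$. Part (ii) contains this result, because $v_p((p^j-a)!)\ge p^{j-1}-1\ge a-1$.

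They also ask for the least $N$ such that a given manifold maps continuously to $\R^N$ without arbitrarily small coincident tuples of a given size \cite[Question 1.9]{BK}. Theorem~\ref{thm:generic} with $n=s=\nu+1$, together with Lemma~\ref{le:norm} below, gives a map of $\CP^\nu$ with no $p$-fold point for $N=2\nu+\lceil(2\nu+1)/(p-1)\rceil$. So for every $\CP^\nu$ and every prime multiplicity $p$, the least $N$ is determined up to an additive error of $2\lceil\log_p(\nu+1)\rceil+2$.
\end{remark}

\section{Conclusion}\label{sec:4}
The counts $2s$ and $4s-2$ are the case $L=1$ of the count $d+\lceil d/L\rceil$ for lists of size $L$. No design improves on it for long real signals when $L+1$ is a prime power. For complex signals, no design improves on it by more than $O(\log s)$ when $L+1$ is prime.

For the other values of $L$, our bounds for arbitrary matrices are only those inherited from the next prime power or prime. The first such cases are $L=5$ over $\R$ and $L=3$ over $\C$. We do not close the gap in \eqref{eq:complex}, so we do not decide whether specially chosen Hermitian matrices can beat $4s-2$. Finally, all our results concern exact data, and we make no claim about stability or about computing the list efficiently.

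\section{Appendix: Proofs of main results}
Let $V$ be the real vector space of symmetric or Hermitian $n\times n$ matrices. We identify $\cA$ with the linear map $X\mapsto(\operatorname{tr}\A_iX)_i$ from $V$ to $\R^m$. Every linear map arises in this way, and $\MA(\x)=\cA(\x\x^*)$. For $|I|=s$ put
\[
\cX_I=\{\x\x^*:0\ne\x\in\HH^I\},\qquad P_I=\{X\in\cX_I:\operatorname{tr}X=1\},\qquad P=\bigcup_{|I|=s}P_I .
\]
Then $P_I$ is a copy of the projective space of $\HH^s$, a closed manifold of dimension $d-1$. The cone $\cX_I$ over it is a smooth semialgebraic manifold of dimension $d$.

\subsection{Proof of Theorem~\ref{thm:generic}}\label{app:generic}
We start with two auxiliary lemmas.

\begin{lemma}\label{le:norm}
Suppose that $m>d$ and $\ell_s(\cA)<\infty$. Then $\cA X\ne0$ on $P$, and $X\mapsto\cA X/\norm{\cA X}$ omits a point of the sphere $\mathbb S^{m-1}$. Composing with stereographic projection from that point gives a map $f:P\to\R^{m-1}$ which is smooth on each $P_I$ and whose fibers have at most $\ell_s(\cA)$ points.
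\end{lemma}

\begin{proof}
If $\cA X=0$, the whole ray through $X$ lies in one fiber of $\cA$, so $\ell_s(\cA)=\infty$. The image of $P$ in the sphere has measure zero because $d-1<m-1$. If $X_1,\dots,X_r$ are distinct points in a fiber of $f$, then the matrices $X_j/\norm{\cA X_j}$ are distinct and have the same measurements.
\end{proof}

\begin{lemma}\label{le:base}
Let $m>d$ and $X_0=e_1e_1^*$. For generic $\cA$, we have $\cA X\ne0$ for all $X\in P$, and $\cA X\notin\R\,\cA X_0$ for all $X\in P\setminus\{X_0\}$.
\end{lemma}

\begin{proof}
For a fixed nonzero $Y\in V$, the condition $\cA Y=0$ has codimension $m$. The matrices $X\in P$, and the matrices $X-tX_0$ with $X\in P\setminus\{X_0\}$ and $t\in\R$, are nonzero and form a set of dimension at most $d$. Now apply (F1).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
\emph{Upper bound.} We follow the idea of \cite{Mat}. By Lemma~\ref{le:base}, the zero signal is alone in its fiber for generic $\cA$. Fix supports $I_1,\dots,I_r$, not necessarily different, and consider the condition
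\begin{equation}\label{eq:coinc}
\cA X_1=\dots=\cA X_r=\y,\qquad X_j\in\cX_{I_j}\text{ pairwise distinct}.
\end{equation}
By (F2), either \eqref{eq:coinc} has no solution for generic $\cA$, or it has a solution that is a $C^1$ function of $\cA$ on an open set. There are finitely many choices of supports for $r=L_*+1$. So it suffices to show that the second alternative forces $r(m-d)\le m-1$.

Choose $\cA$ in this open set and as in Lemma~\ref{le:base}, so that $\y\ne0$. Let $N_j\subset\R^m$ be the orthogonal complement of $\cA(T_{X_j}\cX_{I_j})$. Then $\dim N_j\ge m-d$. Also $N_j\subset\y^\perp$, since $X_j$ is tangent to the cone $\cX_{I_j}$ at $X_j$. Put
\[
\Lambda=\Big\{(\lambda_1,\dots,\lambda_r)\in N_1\times\dots\times N_r:\ \sum_j\lambda_j=0\Big\}.
\]
Differentiating \eqref{eq:coinc} in the direction of a linear map $\mathcal B:V\to\R^m$ gives $\mathcal BX_j+\cA\dot X_j=\dot\y$, where $\dot X_j\in T_{X_j}\cX_{I_j}$. For $(\lambda_j)\in\Lambda$, take the inner product with $\lambda_j$ and sum over $j$. This yields $\sum_j\langle\lambda_j,\mathcal BX_j\rangle=0$.

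Now take $\mathcal BX=\psi(X)u$, where $u\in\R^m$ is arbitrary and $\psi$ is a linear functional with distinct values at $X_1,\dots,X_r$. We obtain $\sum_j\psi(X_j)\lambda_j=0$, that is, $(\psi(X_j)\lambda_j)_j\in\Lambda$. By iteration, $\sum_j\psi(X_j)^k\lambda_j=0$ for all $k\ge0$. The Vandermonde matrix is invertible, so $\Lambda=0$. Thus the sum of the $N_j$ inside $\y^\perp$ is direct, and $r(m-d)\le m-1$.

\emph{Lower bound.} Let $2\le r\le L_*$ and $n\ge r(s-1)+1$. Choose supports $I_1,\dots,I_r$ of size $s$, any two of which meet exactly in $\{1\}$. By the upper bound, Lemma~\ref{le:norm} applies to generic $\cA$. Define
\[
\Phi:P_{I_1}\times\dots\times P_{I_r}\to(\R^{m-1})^{r-1},\qquad
\Phi(X_1,\dots,X_r)=\big(f(X_j)-f(X_1)\big)_{j=2}^r .
\]
It vanishes at $o=(X_0,\dots,X_0)$. We claim that $\Phi$ is a submersion at $o$ for generic $\cA$.

The tangent space of $P_{I_j}$ at $X_0$ is $T_j=\{ue_1^*+e_1u^*:u\in\HH^{I_j\setminus\{1\}}\}$. On $T_j$, the derivative of $f$ is $\cA$ followed by a surjection $\R^m\to\R^{m-1}$ that has kernel $\R\,\cA X_0$ and does not depend on $j$. So we need the linear map
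\begin{equation}\label{eq:onto}
(Y_1,\dots,Y_r,t_2,\dots,t_r)\mapsto\big(\cA Y_j-\cA Y_1+t_j\cA X_0\big)_{j=2}^r,\qquad Y_j\in T_j,\ t_j\in\R,
\end{equation}
to be onto $(\R^m)^{r-1}$. This is a Zariski open condition, so one example suffices. Since $r(m-d)\le m-1$, there are disjoint sets $J_1,\dots,J_r\subset[m-1]$ of size $m-d$. The sum $\R X_0+T_1+\dots+T_r$ is direct. Hence we may let $\cA X_0=e_m$ and let $\cA$ map $T_j$ isomorphically onto $\R^{[m-1]\setminus J_j}$. Each of the first $m-1$ coordinates is then free in at least $r-1$ of the vectors $\cA Y_j$, so \eqref{eq:onto} is onto. This proves the claim.

It follows that $\Phi$ has a zero other than $o$. If the domain has larger dimension than the target, this is the implicit function theorem. If the dimensions are equal and $o$ were the only zero, then $0$ would be a regular value with one preimage. This is impossible, because a map from a closed manifold to a Euclidean space of the same positive dimension has degree $0$ modulo $2$.

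Let $(X_1,\dots,X_r)\ne o$ be a zero. Suppose that $X_i=X_j$ for some $i\ne j$. This point lies in $P_{I_i}\cap P_{I_j}=\{X_0\}$, so $f(X_k)=f(X_0)$ for all $k$. Lemma~\ref{le:base} then gives $X_k=X_0$ for all $k$, a contradiction. Thus the $X_j$ are pairwise distinct, and $\ell_s(\cA)\ge r$ by Lemma~\ref{le:norm}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:real}}\label{app:real}
Let $\Delta_N\subset\R^{N+1}$ be the standard simplex. We use the topological Tverberg theorem of B\'ar\'any, Shlosman and Sz\H{u}cs and of \"Ozaydin.

\begin{lemma}[{see \cite[Theorem 3.1]{BFZ}}]\label{le:tverberg}
Let $r\ge2$ be a prime power, $m\ge1$ and $N=(r-1)(m+1)$. Every continuous map $\Delta_N\to\R^m$ takes the same value at $r$ points with pairwise disjoint supports.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:real}]
We argue as in \cite[Lemma 4.2 and Theorem 6.3]{BFZ}, with the sparsity constraint stored in the radial coordinate. Put $N=(r-1)(m+1)$ and regard $\Delta_N$ as a subset of $\R^n$. Let $K$ be the closed set of its $s$-sparse points. If $\MA$ vanishes somewhere on $K$, then $\ell_s(\cA)=\infty$. Otherwise, by Tietze's theorem, $\MA/\norm{\MA}$ extends from $K$ to a continuous map $g$ from $\Delta_N$ to the closed unit ball of $\R^m$. Define
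\[
F(\x)=\frac{g(\x)}{1+\operatorname{dist}(\x,K)} .
\]
Then $\norm{F(\x)}=1$ if and only if $\x\in K$.

Lemma~\ref{le:tverberg} gives $\x_1,\dots,\x_r$ with disjoint supports and $F(\x_1)=\dots=F(\x_r)$. The hypothesis $r(m-s)\le m-1$ says that $N+1<r(s+1)$, so one of these points lies in $K$. Their common value therefore has norm one, and all of them lie in $K$. The vectors $\x_j/\norm{\MA(\x_j)}^{1/2}$ are nonzero and $s$-sparse. They have disjoint supports and equal measurements, so $\ell_s(\cA)\ge r$.

For the last assertion let $r=L+1$. If $m<s+s/L$, then $r(m-s)\le m-1$ and $N+1\le r(s+1)-1\le n$, so every $\cA$ has $\ell_s(\cA)>L$. The matching upper bound is Theorem~\ref{thm:generic}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:top}}\label{app:top}
Throughout this subsection,
\[
Q=\CP^\nu,\qquad\kappa=\nu+v_p(\nu!),\qquad W=\Big\{w\in\R^p:\sum_jw_j=0\Big\}.
\]
The group $G=\Z/p$ acts on $Q^p$ and on $W$ by cyclic shifts. We denote the diagonal of $Q^p$ by $\Gamma$ and identify it with $Q$. If $\chi$ is a nontrivial character of $G$, then $W\otimes\C\cong\chi\oplus\dots\oplus\chi^{p-1}$.

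The proof has two steps. The first shows that, at the cost of one copy of $W$, a tuple whose entries are not all equal can be forced to have pairwise distinct entries. It is in the spirit of the coincidence theorems of Cohen and Lusk \cite{CL}. The second step bounds from below the dimension of a representation in which $\Gamma$ is cut out by an equivariant map.

\begin{lemma}\label{le:distinct}
There is a continuous equivariant map $\varphi:Q^p\to W$ that vanishes on $\Gamma$, and all of whose other zeros have pairwise distinct entries.
\end{lemma}

\begin{proof}
Call a partition of $\Z/p$ \emph{proper} if it has between $2$ and $p-1$ blocks. A $G$-invariant partition has blocks of equal size, so it is not proper. Since $p$ is prime, $G$ acts freely on the proper partitions. Choose a vector $w(\pi)\in W$ for one partition $\pi$ in each orbit, and extend equivariantly. Put $w(\pi)=0$ for the two partitions that are not proper.

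A chain of proper partitions, ordered by refinement, has at most $p-2<\dim W$ members. They have different numbers of blocks, so they lie in different orbits. There are finitely many chains. Hence, for a generic choice, the vectors $w(\pi)$ along every chain are linearly independent.

For $z=(z_1,\dots,z_p)\in Q^p$ and $t\ge0$, join $i$ to $j$ when $\operatorname{dist}(z_i,z_j)\le t$. Let $\pi_t(z)$ be the partition into connected components, and set
\[
\varphi(z)=\int_0^\infty w(\pi_t(z))\,dt .
\]
The integrand is bounded and vanishes for $t\ge\operatorname{diam}Q$. If each pairwise distance changes by at most $\varepsilon$, the integrand changes only on a set of measure at most $\binom p2\varepsilon$. So $\varphi$ is continuous. It is equivariant and vanishes on $\Gamma$.

Suppose that $z\notin\Gamma$ has two equal entries. Then $\pi_t(z)$ is proper for all small $t$. The partitions $\pi_t(z)$ form a chain, so $\varphi(z)$ is a nontrivial combination of linearly independent vectors. Thus $\varphi(z)\ne0$.
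\end{proof}

For the second step we recall some facts from complex $K$-theory \cite{Karoubi,Seg}. For a complex $G$-vector bundle $B$, write $\lambda(B)=\sum_i(-1)^i\Lambda^iB^*$. This class is multiplicative under direct sums.
\begin{itemize}
\item[(K1)] Let $B$ be a complex $G$-vector bundle over a compact $G$-space $Y$, with disc bundle $D(B)$ and sphere bundle $S(B)$. Then $K_G(D(B),S(B))$ is a free $K_G(Y)$-module on a Thom class $\tau_B$, whose restriction to the zero section is $\lambda(B)$.
\item[(K2)] Holomorphic maps of compact complex manifolds induce push-forward maps in $K$-theory, compatibly with composition. For an embedding, the push-forward is the Thom isomorphism of the normal bundle followed by extension by zero.
\item[(K3)] Let $h$ be the tautological line bundle of $Q$. Then $T^*Q\oplus\C\cong h^{\oplus(\nu+1)}$. For the trivial action of $G$ on $Q$,
\[
K_G(Q)=\Z[\chi,h]\big/\big(\chi^p-1,\ (h-1)^{\nu+1}\big),
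\]
and forgetting the action amounts to setting $\chi=1$.
\end{itemize}
The next lemma is an integrality statement of the kind used in \cite{AH}. The cyclic power $Q^p$ and the class $\lambda$ of the normal bundle of its diagonal are familiar from the theory of power operations \cite{Ati}.

\begin{lemma}\label{le:K}
Let $E$ be a direct sum of $e$ nontrivial complex characters of $G$, and let $U$ be a closed invariant tubular neighborhood of $\Gamma$ in $Q^p$. Suppose that $\sigma:U\to E$ is continuous and equivariant, with zero set $\Gamma$. Then
\[
e\ge(p-1)\kappa .
\]
The inequality is strict if $\sigma$ extends to a continuous equivariant map $Q^p\to E$ with no further zeros.
\end{lemma}

\begin{proof}
The normal bundle of $\Gamma$ is the complex $G$-bundle
\[
B=TQ\otimes(\chi\oplus\dots\oplus\chi^{p-1}),
\]
and $U\cong D(B)$. Since $\sigma$ has no zero on $\partial U$, it pulls $\tau_E$ back to a class in $K_G(U,\partial U)$. By (K1) and (K3),
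\[
\sigma^*\tau_E=a\,\tau_B,\qquad a=\sum_{i=0}^\nu a_i(\chi)(h-1)^i,\qquad a_i\in\Z[\chi]/(\chi^p-1).
\]
Restricting to $\Gamma$, where $\sigma=0$, gives
\begin{equation}\label{eq:euler}
\lambda(E)=a\,\lambda(B).
\end{equation}

We evaluate \eqref{eq:euler} at $\chi=\zeta$, a primitive $p$-th root of unity. The valuation $v_p$ extends to $\mathbb Q(\zeta)$. It is nonnegative on $\Z[\zeta]$, and $v_p(1-\zeta^j)=1/(p-1)$ for $p\nmid j$. The value $\eta$ of $\lambda(E)$ is a product of $e$ such factors, so $v_p(\eta)=e/(p-1)$.

By (K3), we have $(1-t)\sum_i(-t)^i\Lambda^iT^*Q=(1-th)^{\nu+1}$. Multiply these identities over $t=\zeta^{-1},\dots,\zeta^{-(p-1)}$. Since $\prod_j(1-\zeta^{-j})=p$, we obtain
\[
p\,\lambda(B)\big|_{\chi=\zeta}=(1+h+\dots+h^{p-1})^{\nu+1}.
\]
The right-hand side is invertible in $\mathbb Q(\zeta)[h]/(h-1)^{\nu+1}$. In this ring \eqref{eq:euler} becomes
\[
\sum_{i=0}^\nu a_i(\zeta)(h-1)^i=p\,\eta\,(1+h+\dots+h^{p-1})^{-(\nu+1)}.
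\]
We extract the coefficient of $(h-1)^\nu$ as a residue and substitute $u=h^p$:
\begin{equation}\label{eq:residue}
a_\nu(\zeta)=p\,\eta\operatorname*{Res}_{h=1}\frac{dh}{(h^p-1)^{\nu+1}}
=\eta\operatorname*{Res}_{u=1}\frac{u^{1/p-1}\,du}{(u-1)^{\nu+1}}
=\eta\,\frac{\prod_{j=1}^\nu(1-jp)}{p^\nu\,\nu!}.
\end{equation}
The product in the numerator is prime to $p$. Therefore
\begin{equation}\label{eq:val}
v_p\big(a_\nu(\zeta)\big)=\frac e{p-1}-\kappa .
\end{equation}
As $a_\nu(\zeta)\in\Z[\zeta]$, this proves $e\ge(p-1)\kappa$. In particular $e\ge1$.

Now suppose that $\sigma$ extends to $Q^p$ without further zeros, and forget the group action. Let $\bar a\in K(Q)$ be the image of $a$, and let $\iota:Q\to Q^p$ be the diagonal embedding. By excision and (K2), $\iota_!\bar a$ is the image of $\sigma^*\tau_E$ in $K(Q^p)$. The map $\sigma:Q^p\to E$ is homotopic to zero, so this image is $\lambda(\C^e)=0$. The first projection satisfies $\mathrm{pr}_1\circ\iota=\mathrm{id}$, and hence $\bar a=(\mathrm{pr}_1)_!\,\iota_!\bar a=0$.

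Thus $a_\nu(1)=0$, which gives $a_\nu(\zeta)\in(1-\zeta)\Z[\zeta]$. The left-hand side of \eqref{eq:val} is then positive, and the inequality is strict.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:top}]
Define an equivariant map $\sigma_0:Q^p\to W^{\oplus N}$ by
\[
\sigma_0(z)=\Big(f(z_j)-\frac1p\sum_{i=1}^pf(z_i)\Big)_{j=1}^p,
\]
and put $\sigma=(\sigma_0,\varphi):Q^p\to W^{\oplus(N+1)}$. By Lemma~\ref{le:distinct}, $\sigma$ vanishes on $\Gamma$, and every other zero consists of $p$ pairwise distinct points with the same image under $f$. By appending zero coordinates to $f$, we may assume that $N$ is as large as the statement allows.

(i) Here $N+1=2\kappa$. The target of $\sigma$ is $(W\otimes\C)^{\oplus\kappa}$, a sum of $(p-1)\kappa$ nontrivial characters. If $f$ had no $p$-fold point, the zero set of $\sigma$ in $Q^p$ would be $\Gamma$. This contradicts the strict inequality in Lemma~\ref{le:K}.

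(ii) Here $N=2\kappa-2$. If the conclusion fails, the zero set of $\sigma$ in a small enough $U$ is $\Gamma$. For odd $p$, we have $W\cong\chi\oplus\dots\oplus\chi^{(p-1)/2}$ as real representations, so Lemma~\ref{le:K} applies with $e=(p-1)(\kappa-\frac12)$. For $p=2$ there are no proper partitions and $\varphi=0$, so it applies to $\sigma_0$ with $e=\kappa-1$. In both cases $e<(p-1)\kappa$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:complex}}\label{app:complex}
\begin{proof}
Put $\nu=s-1$ and $v=v_p(\nu!)$, so that $d=2\nu+1$. Suppose that $\ell_s(\cA)\le p-1$. Then $\cA$ has finite fibers on $\cX_I$, and (F3) gives $m\ge d$. This is the lower bound when $v=0$.

Let $v\ge1$, and suppose that $m<d+2v$. Appending zero matrices does not change the list size, so we may assume $m=d+2v-1>d$. Restrict the map of Lemma~\ref{le:norm} to one $P_I$. This gives a continuous map $\CP^\nu\to\R^{2\nu+2v-1}$ whose fibers have at most $p-1$ points, contrary to Theorem~\ref{thm:top}(i). Hence $m\ge d+2v$.

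The upper bound follows from Theorem~\ref{thm:generic} and \eqref{eq:equiv}. By \eqref{eq:legendre},
\[
\left\lceil\frac{2\nu+1}{p-1}\right\rceil-2v=\left\lceil\frac{2S_p(\nu)+1}{p-1}\right\rceil .
\]
Finally, $\nu=s-1$ has $\lceil\log_ps\rceil$ digits in base $p$, so $S_p(\nu)\le(p-1)\lceil\log_ps\rceil$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rank}}\label{app:rank}
The perturbations $\mathcal B$ used in Appendix~\ref{app:generic} need not preserve the ranks. We show instead that the signals in a fiber are linearly independent, after which a direct dimension count applies.

\begin{lemma}\label{le:circuit}
Let $q(w)=w^\top Dw$ be a nondegenerate quadratic form on $\R^\rho$ with $\rho\ge2$, and let $k\ge1$.
\begin{itemize}
\item[(i)] The set $\{q(w_1)=\dots=q(w_k)\}\subset(\R^\rho)^k$ has codimension at least $k-1$.
\item[(ii)] Let $\alpha_1,\dots,\alpha_k$ be nonzero reals, with $\alpha_1\ne\pm1$ if $k=1$. Then the set $\{q(w_1)=\dots=q(w_k)=q(\sum_j\alpha_jw_j)\}$ has codimension at least $k$.
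\end{itemize}
\end{lemma}

\begin{proof}
Each level set $Z_t=\{q=t\}$ has dimension at most $\rho-1$. So $\dim Z_t^k\le k\rho-k$, and taking the union over $t$ gives (i).

In (ii), the part with $t=0$ already has codimension at least $k$. It remains to show that, for $t\ne0$, the function $q(\sum_j\alpha_jw_j)-t$ does not vanish on a nonempty open subset $O_1\times\dots\times O_k$ of the manifold $Z_t^k$. For $k=1$ the function equals $(\alpha_1^2-1)t\ne0$.

Let $k\ge2$, and suppose that it vanishes there. Differentiating in $w_1$ and then in $w_2$ gives $u_1^\top Du_2=0$ for all vectors $u_1$ tangent to $O_1$ and $u_2$ tangent to $O_2$. Since $\rho\ge2$, the set $O_1$ contains two non-parallel points. The tangent hyperplanes $(Dw)^\perp$ at these two points are different, so they span $\R^\rho$. The same holds for $O_2$. Hence $D=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
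If $\x_1,\dots,\x_k$ are linearly independent, the linear map $F_i\mapsto(F_i\x_1,\dots,F_i\x_k)$ is onto. So the codimensions in Lemma~\ref{le:circuit} carry over to each $F_i$, and they add over $i\in[m]$. We apply (F1) three times, always rescaling so that $\norm{\x_1}=1$.

First, the sparse unit vectors form a set of dimension $s-1$, and $\MA(\x_1)=0$ has codimension at least $m$. So generically the zero signal is alone in its fiber.

Next, suppose that a fiber contains linearly dependent nonzero vectors, no two of which agree up to sign. A minimal dependent subset consists of independent vectors $\x_1,\dots,\x_k$, where $k\le n$, and a vector $\sum_j\alpha_j\x_j$ with coefficients as in Lemma~\ref{le:circuit}(ii). These data form a set of dimension at most $ks+k-1$. Equality of their measurements has codimension at least $km\ge ks+k$. So generically this does not occur.

Finally, the $r$-tuples of independent sparse vectors form a set of dimension at most $rs-1$. By Lemma~\ref{le:circuit}(i), equality of their measurements has codimension at least $(r-1)m$. For generic $F_i$, a fiber can therefore contain $r$ signals only if $(r-1)m\le rs-1$, that is, only if $r\le L_*$.
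\end{proof}

\end{document}
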